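\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Overshoot of Iterated Laplacian Pyramids Kernels \\ in Non-Local Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-local means denoising by repeated application of the truncated Laplacian pyramids kernel $Q_K=I-(I-Q)^K$, where $Q$ is the row-normalized Gaussian affinity matrix of $n$ patches. For every $K\ge2$, we prove that the worst-case amplification in the maximum norm has exact order $n^{1-\sin(\pi/2K)}/\sqrt{\log n}$. At small bandwidths, nearly this much amplification occurs with high probability on pure Laplace noise, and the mean squared error then grows polynomially precisely when $K\ge4$. For bounded signals in Gaussian noise, the amplification is at most polylogarithmic.
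\end{abstract}

\section{Introduction}
\label{sec-intro}

This paper concerns non-local means (NL means) denoising \cite{buades} in which the usual averaging matrix $Q$ is replaced by $Q_K=I-(I-Q)^K$ and then applied $\ell$ times. The matrix $Q_K$ is a truncation of the Laplacian pyramids (LP) scheme of Rabin and Coifman \cite{rabin}. Iterating $Q_2$, which is Tukey's twicing kernel \cite{tukey}, was proposed by Singer, Shkolnisky and Nadler \cite{singer}, and the same kernel has since been used in attention layers \cite{abdullaev}. Leeb \cite{leeb} proposed iterating $Q_K$ for larger $K$, and observed numerically that the output becomes less sensitive to the choice of $\ell$.

The case for these kernels is spectral. The rows of $Q_K$ sum to one and its eigenvalues lie in $[0,1]$, so its powers converge. For $K\ge2$, however, $Q_K$ can have negative entries, and the denoised signal can leave the range of the observed one. We ask how large this overshoot can be. Maximum-norm stability is established in \cite{leeb} for LP extension, but the corresponding question for the denoiser does not appear to have been considered.

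First, we determine the worst case up to constants. For each $K\ge2$ and every patch dimension $m$,
\begin{align}
\label{eq-main}
\sup_{x_1,\dots,x_n\in\R^m}\ \sup_{\ell\ge0}\ \|Q_K^\ell\|_\infty\ \asymp\ \frac{n^{\alpha}}{\sqrt{\log n}},
\qquad \alpha=1-\sin\frac{\pi}{2K},
\end{align}
with constants depending only on $K$ (Corollary \ref{cor-upper} and Theorem \ref{thm-lower}). The exponent is $1-1/\sqrt2$ for twicing and $1/2$ for $K=3$.

Second, we show that this growth does not require a contrived input. Let the input be independent Laplace noise, and let $Q$ be built from its patches with a small fixed bandwidth. The input has size $O(\log n)$, yet with high probability the output reaches size $n^{\alpha-\epsilon}$ within $O(\log n)$ iterations (Theorem \ref{thm-laplace}). The mean squared error stays polylogarithmic for $K=2$ and $K=3$, and is polynomially large for every $K\ge4$ (Corollary \ref{cor-mse}).

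Third, we show that the tail of the noise matters. For a bounded signal in Gaussian noise and a fixed bandwidth, the overshoot is at most polylogarithmic for every $K$ (Theorem \ref{thm-gauss}). The experiment in \cite{leeb} uses Gaussian noise and $K\le3$, so it lies on the stable side of both results.

The main tool behind \eqref{eq-main} is a weak-type resolvent estimate for reversible Markov chains. It holds on the boundary of the sector that contains the $L^p$ numerical range, where the classical $L^p$ estimate degenerates. Because it loses only a constant, it can be integrated along a saddle point contour, and this produces the factor $1/\sqrt{\log n}$.

The remainder of this section describes the algorithm, earlier work, and our notation. Section \ref{sec-analysis} proves \eqref{eq-main}. Section \ref{sec-noise} treats random inputs, and Section \ref{sec-conclusion} concludes.

\subsection{Non-local means with truncated LP kernels}

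Given points $x_1,\dots,x_n\in\R^m$, with $n\ge2$, and a bandwidth $\sigma>0$, define
\begin{align}
G_{jk}=G(x_j,x_k)=e^{-|x_j-x_k|^2/\sigma^2},\qquad d_j=\sum_{k}G_{jk},\qquad Q_{jk}=\frac{G_{jk}}{d_j}.
\end{align}
In NL means the points are the patches of an observed signal $y\in\R^n$. We take $x_j=(y_j,\dots,y_{j+m-1})$, with indices modulo $n$. The matrix $Q$ is computed once, and the output after $\ell$ iterations is $Q_K^\ell y$. In Section \ref{sec-analysis} the points and the vector $y$ are arbitrary. In Section \ref{sec-noise} the points are the patches of $y$.

The matrix $Q$ is reversible with respect to the probability measure
\begin{align}
\label{eq-nu}
\nu_j=\frac{d_j}{\sum_k d_k}\ \ge\ \frac{d_j}{n^2}\ \ge\ \frac1{n^2},
\end{align}
and its spectrum lies in $[0,1]$. Thus $Q_K$ is a contraction on $L^2(\nu)$. Also $\|Q_K\|_\infty\le2^K-1$ by the binomial theorem. These two facts give the elementary bound
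\begin{align}
\label{eq-trivial}
\|Q_K^\ell\|_\infty\le\min\{2^{K\ell},\,n\}.
\end{align}

\subsection{Other stability results}

The kernel $Q_K$ also arises in $L_2$ boosting \cite{buhlmann}. There one takes $\ell=1$ and lets $K$ grow, and convergence is decided by the spectrum \cite{cornillon}.

For convolution kernels on $\mathbb Z$, Thom\'ee \cite{thomee} characterized power-boundedness in the maximum norm. His criterion gives a uniform bound on $Q_K^\ell$ when $Q$ is a lazy symmetric random walk with bounded steps. Diaconis and Saloff-Coste \cite{diaconis} refine this theory, and deduce off-diagonal estimates for the powers of $I-(I-M)^K$ when $M$ is a reversible Markov matrix. Gregorio and Mugnolo \cite{gregorio} show that the semigroup generated by the squared Laplacian of a connected graph is a maximum-norm contraction only for complete graphs.

The closest work to ours is the $L^p$ theory of symmetric Markov semigroups. Liskevich and Perelmuter \cite{liskevich} proved that the generator $L$ is sectorial on $L^p$ with angle $\arcsin|1-2/p|$. Carbonaro and Dragi\v cevi\'c \cite{carbonaro} obtained a functional calculus with the same angle, which is optimal for the Ornstein--Uhlenbeck operator \cite{garcia}. It follows that $e^{-tL^K}$ is uniformly bounded on $L^p$ for $2\le p<2/\alpha$. Together with \eqref{eq-nu}, this bounds the continuous-time analogue of $Q_K^\ell$ by $C_\epsilon n^{\alpha+\epsilon}$, so the exponent $\alpha$ is suggested by known results.

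What we add is the endpoint estimate and the exact order, the passage to the discrete iteration, the lower bounds, and the results on noise. Our endpoint estimate adapts the method of \cite{liskevich,carbonaro}, in which an operator inequality is reduced to a pointwise inequality for a test function. The observation that $Q$ acts as a diffusion drifting toward regions of high patch density, which guides our examples, is due to \cite{singer}.

\subsection{Notation}

We fix an integer $K\ge2$ and write
\begin{align}
\phi=\frac{\pi}{2K},\qquad \alpha=1-\sin\phi,\qquad F(\zeta)=1-(1-\zeta^2)^K,\qquad p_\theta=\frac{2}{1-\sin\theta}\quad(0<\theta<\pi/2).
\end{align}
In particular, $p_\phi=2/\alpha$. The letters $c$ and $C$ denote positive constants that may change from line to line. In Section \ref{sec-analysis} they depend only on $K$, unless stated otherwise.

On a finite set with a strictly positive probability measure $\nu$, a \emph{reversible generator} is an operator $(Lf)_j=\sum_ka_{jk}(f_j-f_k)$ with $a_{jk}\ge0$ and $\nu_ja_{jk}=\nu_ka_{kj}$. Equivalently, $L$ is a positive multiple of $I-S$ for a reversible Markov matrix $S$. We write $\|\cdot\|_p$ for the norm of $L^p(\nu)$ and for the induced operator norm. For a nonempty set $E$, put
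\begin{align}
\label{eq-holder}
[f]_E=\frac1{\nu(E)}\int_E|f|\,d\nu\ \le\ \nu(E)^{-1/p}\|f\|_p .
\end{align}

\section{Analysis of the iterated kernels: worst-case overshoot}
\label{sec-analysis}

We will express $Q_K^\ell$ as a contour integral. At a point $w$ of argument $\theta$, the resolvent of a generator can amplify a bounded vector by about $n^{1-\sin\theta}/|w|$, so we would like the contour to make a small angle with the spectrum. On the other hand, $(1-w^K)^\ell$ grows once the angle exceeds $\phi$. The exponent $\alpha$ comes from balancing these two effects.

\subsection{Factorization of $Q$}

It is convenient to work with a Markov square root of $Q$. For $\zeta\notin[-1,1]$, define $R(\zeta)=\zeta(\zeta^2-Q)^{-1}$.

\begin{prop}
\label{prop-factor}
There is a reversible Markov matrix $S$ on a finite set containing $\{1,\dots,n\}$, with reversing probability measure equal to $\nu/2$ on $\{1,\dots,n\}$, such that $R(\zeta)$ is the block of $(\zeta-S)^{-1}$ indexed by $\{1,\dots,n\}$. For any contour winding once around $[-1,1]$,
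\begin{align}
\label{eq-cauchy}
Q_K^\ell=\frac1{2\pi i}\oint F(\zeta)^\ell R(\zeta)\,d\zeta .
\end{align}
\end{prop}

\begin{proof}
Up to a positive constant, $G_{jk}$ equals $\int e^{-2|x_j-t|^2/\sigma^2}e^{-2|x_k-t|^2/\sigma^2}dt$. The convex cone generated by the matrices $gg^T$ with $g\ge0$ is closed. Hence $G=\sum_ag_ag_a^T$ for finitely many nonzero, nonnegative vectors $g_a$.

Let $S$ be the random walk on the bipartite graph in which $j$ is joined to $a$ with weight $g_a(j)\sum_kg_a(k)$. The degree of $j$ is $d_j$, and the degree of $a$ is $(\sum_kg_a(k))^2$. So the two-step transition probability from $j$ to $k$ is $Q_{jk}$. The first claim follows from $(\zeta-S)^{-1}=(\zeta+S)(\zeta^2-S^2)^{-1}$, and the second from Cauchy's formula for $F(S)^\ell$.
\end{proof}

\subsection{Resolvent estimates}

The first estimate is the classical numerical range argument, as in \cite{liskevich}. We include the proof because we need the shape of the whole numerical range. Let $W_\theta$ be the closed convex hull of the ellipses
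\begin{align}
\label{eq-ellipse}
\left\{\frac{\cosh(\beta\sin\theta+i\omega)}{\cosh\beta}:\ \omega\in\R\right\},\qquad\beta\in\R,
\end{align}
and let $\Lambda_\theta$ be the convex hull of the points $\pm1$ and the disc $|\zeta|\le\sin\theta$. The set $\Lambda_\theta$ lies in both sectors $|\arg(1\pm\zeta)|\le\theta$.

\begin{prop}
\label{prop-range}
Let $0<\theta<\pi/2$. Then $W_\theta\subset\Lambda_\theta$, and every reversible Markov matrix $S$ satisfies
\begin{align}
\|(\zeta-S)^{-1}\|_{p_\theta}\le\frac1{\dist(\zeta,W_\theta)},\qquad\zeta\notin W_\theta .
\end{align}
\end{prop}

\begin{proof}
The support function of \eqref{eq-ellipse} in the direction $e^{i\tau}$ is $(\sinh^2(\beta\sin\theta)+\cos^2\tau)^{1/2}/\cosh\beta$. Since $|\sinh(\beta\sin\theta)|\le\sin\theta\,|\sinh\beta|$, this is at most $\max\{\sin\theta,|\cos\tau|\}$, the support function of $\Lambda_\theta$.

Let $p=p_\theta$ and $\|f\|_p=1$. By reversibility, $z=\int(Sf)\bar f|f|^{p-2}d\nu$ is the convex combination, with weights $\frac12\nu_jS_{jk}(|f_j|^p+|f_k|^p)$, of the numbers
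\begin{align}
\frac{f_k\bar f_j|f_j|^{p-2}+f_j\bar f_k|f_k|^{p-2}}{|f_j|^p+|f_k|^p}.
\end{align}
As $1-2/p=\sin\theta$, each of these is zero or lies on the ellipse \eqref{eq-ellipse} with $e^{2\beta}=|f_j/f_k|^p$. So $z\in W_\theta$, and H\"older's inequality gives $\|(\zeta-S)f\|_p\ge|\zeta-z|$.
\end{proof}

For a general reversible generator, Proposition \ref{prop-range} gives no uniform bound on the rays $|\arg w|=\theta$ themselves. The next result does.

\begin{prop}
\label{prop-endpoint}
Let $L$ be a reversible generator, let $w=re^{\pm i\theta}$ with $r>0$ and $0<\theta<\pi/2$, and let $\|f\|_\infty\le1$. Then $u=r(w-L)^{-1}f$ satisfies $\nu\{|u|>t\}\le Ct^{-p_\theta}$ for all $t>0$. Consequently, for every nonempty set $E$,
\begin{align}
\label{eq-endpoint}
[(w-L)^{-1}f]_E\le\frac Cr\,\nu(E)^{-(1-\sin\theta)/2}.
\end{align}
The constants depend only on $\theta$, and are bounded on compact subsets of $(0,\pi/2)$.
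\end{prop}

\begin{proof}
By conjugation we may take $w=re^{-i\theta}$. Put $p=p_\theta$ and fix $t\ge2/\sin\theta$. Define $H(z)=z\,h(|z|)$ for $z\in\mathbb C$, where $h=a+ib$ and
\begin{align}
a(\rho)=\min\{\rho,t\}^{p-2}\sin\theta,\qquad
b(\rho)=\min\{\rho,t\}^{p-2}\big(\cos\theta+2\sin\theta\,\log_+(\rho/t)\big).
\end{align}
We claim that
\begin{align}
\label{eq-monotone}
\re\Big[(z-z')\,\overline{(H(z)-H(z'))}\Big]\ge0,\qquad z,z'\in\mathbb C .
\end{align}
The map $H$ is locally Lipschitz and commutes with rotations. By integrating along the segment from $z'$ to $z$, it suffices to check the infinitesimal form of \eqref{eq-monotone} at real points $\rho>0$, $\rho\ne t$. In the direction $\xi+i\eta$, this reads
\begin{align}
(a+\rho a')\xi^2+\rho b'\xi\eta+a\eta^2\ge0 .
\end{align}
It holds because $a>0$ and $(\rho b')^2=4a(a+\rho a')$. For $\rho<t$ the latter is the identity $(p-2)^2\cos^2\theta=4(p-1)\sin^2\theta$. For $\rho>t$ we have $a'=0$ and $\rho b'=2a$.

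By reversibility and \eqref{eq-monotone}, $\re\int(Lu)\overline{H(u)}\,d\nu\ge0$. Now $Lu=r(e^{-i\theta}u-f)$, and
\begin{align}
\re\big(e^{-i\theta}\,\overline{h(\rho)}\big)=a\cos\theta-b\sin\theta=-2\sin^2\theta\;t^{p-2}\log_+(\rho/t).
\end{align}
Therefore
\begin{align}
2\sin^2\theta\;t^{p-2}\int|u|^2\log_+\frac{|u|}t\,d\nu
\le\int|H(u)|\,d\nu
\le\int|u|^{p-1}d\nu+2\sin\theta\;t^{p-2}\int|u|\log_+\frac{|u|}t\,d\nu .
\end{align}
Since $t\ge2/\sin\theta$, the last term is at most half of the left side. Absorbing it gives
\begin{align}
\label{eq-level}
\sin^2\theta\;t^p\,\nu\{|u|>et\}\le\int|u|^{p-1}d\nu .
\end{align}

Let $M=\sup_{t>0}t\,\nu\{|u|>t\}^{1/p}$, which is finite. Integrating the distribution function yields $\int|u|^{p-1}d\nu\le pM^{p-1}$ and $[u]_E\le2M\nu(E)^{-1/p}$. Using \eqref{eq-level} for large $t$ and $\nu\le1$ for small $t$, we get $M^p\le C(1+M^{p-1})$. Hence $M\le C$.
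\end{proof}

\subsection{The size of $F$ on the numerical range}

For $e^{-tL^K}$ only the angle of the numerical range would matter. For the discrete iteration we must also rule out growth away from $\zeta=\pm1$. Define
\begin{align}
\Omega=\begin{cases}\{X+iY:\ |X|+|Y|\le1,\ |X|+3|Y|\le1.8\},&K=2,\\ \Lambda_\phi,&K\ge3.\end{cases}
\end{align}
In both cases $\Omega$ is convex, is symmetric in both axes, and agrees near $\zeta=1$ with the sector $|\arg(1-\zeta)|\le\phi$.

\begin{prop}
\label{prop-omega}
We have $W_\phi\subset\Omega$, and $|F|<1$ on $\partial\Omega\setminus\{\pm1\}$.
\end{prop}

\begin{proof}
By Proposition \ref{prop-range}, the inclusion only requires checking that $X+3Y\le1.8$ on \eqref{eq-ellipse} when $K=2$. This is the inequality $1+10\sinh^2(\beta/\sqrt2)\le3.24\cosh^2\beta$. The right side minus the left side is $5.62+1.62\cosh2\beta-5\cosh\sqrt2\beta$. Comparing Taylor coefficients shows that this is at least
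\begin{align}
2.24-1.76\beta^2+0.24\beta^4+0.08\beta^6=0.16\beta^2+0.08(\beta^2-2)^2(\beta^2+7)\ge0 .
\end{align}

For the second claim we may work in the first quadrant. There $\partial\Omega$ consists of a segment starting at $1$, followed by a circular arc if $K\ge3$, or by a second segment if $K=2$.

On the arc, $|F|\le(1+\sin^2\phi)^K-1$. This is less than $1$, because $(5/4)^3<2$ and $e^{\pi^2/4K}<2$ for $K\ge4$.

On the second segment, $0.4\le Y\le0.6$ and $q=|\zeta|^2=10Y^2-10.8Y+3.24$. Both $q$ and $qY$ are convex on this interval, so their endpoint values give $q\le0.52$ and $qY\le0.216$. Hence
\begin{align}
|F(\zeta)|^2=q^2(2-q)^2+8(qY)^2\le0.77^2+8\cdot0.216^2<1 .
\end{align}

On the segment starting at $1$, use the parameter $\delta=\arg(1+\zeta)\in(0,\phi]$. By the law of sines, $w=1-\zeta^2$ has modulus $4\sin\phi\sin\delta/\sin^2(\phi+\delta)$, and its argument is $\delta-\phi$. So $|F(\zeta)|<1$ if and only if $|w|^K/\sin K\delta<2$. The logarithmic derivative of this ratio is $K$ times
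\begin{align}
\cot\delta-2\cot(\phi+\delta)-\cot K\delta=\frac1{\sin(\phi+\delta)}\left(\frac{\sin\phi}{\sin\delta}-\frac{\sin(\phi+\delta+K\delta)}{\sin K\delta}\right).
\end{align}
This is nonnegative, since $\sin K\delta/\sin\delta$ decreases on $(0,\phi]$ to the value $1/\sin\phi$. The ratio is therefore largest at the far end of the segment, where we have already shown that $|F|<1$.
\end{proof}

\subsection{Stability of the iterated kernels}

We prove an estimate in which $n$ does not appear. It shows that a large overshoot can only occur on a set of patches of small stationary measure.

\begin{thm}
\label{thm-upper}
For all points $x_1,\dots,x_n\in\R^m$, all $\ell\ge0$, all $y\in\R^n$ and all nonempty $E\subset\{1,\dots,n\}$,
\begin{align}
[Q_K^\ell y]_E\le C\,\omega(\nu(E))\,\|y\|_\infty,\qquad\text{where }\ \omega(t)=\frac{t^{-\alpha/2}}{\sqrt{\log(e/t)}} .
\end{align}
\end{thm}

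\begin{cor}
\label{cor-upper}
For all $\ell\ge0$, we have $\|Q_K^\ell\|_\infty\le Cn^\alpha/\sqrt{\log n}$ and $\|Q_K^\ell y\|_{2/\alpha}\le C\|y\|_\infty$.
\end{cor}

\begin{proof}
Note that $\omega(t')\le C\omega(t)$ for $t\le t'\le1$. The first bound follows by taking $E=\{j\}$ and using \eqref{eq-nu}. Taking $E$ to be a superlevel set shows that the decreasing rearrangement of $|Q_K^\ell y|$ is at most $C\omega(t)\|y\|_\infty$. The second bound follows because $\alpha<1$, so that $\int_0^1\omega(t)^{2/\alpha}dt<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Assume $\|y\|_\infty\le1$, and put $A=1+\frac12\log(1/\nu(E))$ and $B=A\cos\phi$. We must show that $[Q_K^\ell y]_E\le Ce^{\alpha A}/\sqrt A$. By \eqref{eq-trivial}, we may assume
\begin{align}
\label{eq-ell}
\ell>\alpha A/(2K).
\end{align}
The function $J(\zeta)=|F(\zeta)|^\ell\,[R(\zeta)y]_E$ is symmetric in both axes. By \eqref{eq-cauchy}, it suffices to find a path in the first quadrant, running from $(1,\infty)$ to the imaginary axis and avoiding $[0,1]$, along which $\int J\,|d\zeta|\le Ce^{\alpha A}/\sqrt A$.

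Near $1$, write $\zeta=1-re^{-i(\phi+\tau)}$, and let $g(r)$ be the value of $\partial_\tau\log|F(\zeta)|$ at $\tau=0$. The function $\log F(1-w)=-(2w)^K+O(w^{K+1})$ is analytic near $0$. So as $r\to0$ we have $g(r)\sim K(2r)^K$, $rg'(r)/g(r)\to K$, and $\partial_\tau^2\log|F|=O(r^K)$ uniformly in $\tau$. By Proposition \ref{prop-omega}, $\log|F|\le0$ at $\tau=0$. Define
\begin{align}
v=v(r)=\ell g(r)/B .
\end{align}
By Taylor's theorem there are a small $r_0>0$ and a constant $C_1\ge1$ such that, for $0<r\le r_0$ and all real $\tau$,
\begin{align}
\label{eq-multiplier}
\log|F(\zeta)|^\ell\le Bv\,(\tau+C_1\tau^2),\qquad v\le rv'(r)\le2Kv .
\end{align}

We fix the remaining constants in the following order. By Proposition \ref{prop-omega}, there is $\eta>0$ such that $|F|\le e^{-\eta}$ on a neighborhood $\mathcal U$ of $\{\zeta\in\partial\Omega:|\zeta-1|\ge r_0,\ |\zeta+1|\ge r_0\}$. Next take a small $\epsilon\le\min\{\phi/2,\,1/(2C_1),\,\eta\alpha/(4K)\}$, and then a small $v_0\le1/3$. By \eqref{eq-ell}, $v(r_0)\ge c$, so we may assume that $v(r_1)=v_0$ for some $r_1<r_0$. The path has three pieces.

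\emph{The main piece} is the curve
\begin{align}
\label{eq-curve}
\tau=\epsilon\,\frac{1-v}{1+v},\qquad r_1\le r\le r_0 .
\end{align}
We have $1-\sin(\phi+\tau)\le\alpha+(\tau^2-\tau)\cos\phi$. Applying \eqref{eq-endpoint} to $L=I-S$, and using \eqref{eq-multiplier}, gives
\begin{align}
\label{eq-saddle}
J(\zeta)\le\frac Cr\,e^{\alpha A}\exp\Big\{B\big((v-1)\tau+C_1(v+1)\tau^2\big)\Big\}
\le\frac Cr\,e^{\alpha A}\exp\Big\{-\frac{\epsilon B}2\,\frac{(1-v)^2}{1+v}\Big\}.
\end{align}
On the curve, $|d\zeta|\le C\,dr$ and $dr/r\le dv/v_0$. Integrating in $v$, we see that this piece contributes at most $Ce^{\alpha A}/\sqrt A$.

\emph{The inner piece} is the arc $r=r_1$, from $\zeta=1+r_1$ to the start of \eqref{eq-curve}. On it, $\epsilon/2\le\tau\le\pi$. Proposition \ref{prop-range} with $\theta=\phi+\epsilon/4$, together with \eqref{eq-holder} and \eqref{eq-multiplier}, gives
\begin{align}
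\label{eq-inner}
J(\zeta)\le\frac C{r_1}\exp\Big\{A\big(1-\sin(\phi+\epsilon/4)\big)+Bv_0(\pi+C_1\pi^2)\Big\}\le\frac C{r_1}\,e^{(\alpha-c)A},
\end{align}
if $v_0$ is small enough. This piece contributes at most $Ce^{(\alpha-c)A}$.

\emph{The outer piece} follows the circle $r=r_0$ from the end of \eqref{eq-curve} to $\tau=\epsilon$, and then runs to the imaginary axis at constant distance from $\Omega$. If $\epsilon$ is small, it lies in $\mathcal U$, and so $|F|^\ell\le e^{-2\epsilon A}$ by \eqref{eq-ell}. On the circle, $[R(\zeta)y]_E\le Ce^{(\alpha+\epsilon)A}$ by \eqref{eq-endpoint}. On the rest, $[R(\zeta)y]_E\le Ce^{\alpha A}$ by Proposition \ref{prop-range} with $\theta=\phi$. This piece contributes at most $Ce^{(\alpha-\epsilon)A}$, which completes the proof.
\end{proof}

\subsection{Example: clusters on a line}

We now show that Corollary \ref{cor-upper} is sharp. The example imitates a diffusion with constant drift, running from an isolated point toward a cluster that contains a fixed fraction of the points.

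\begin{thm}
\label{thm-lower}
For every $n\ge2$ and $\sigma>0$, there are $n$ points on a line and an integer $\ell$ such that $\|Q_K^\ell\|_\infty\ge c\,n^\alpha/\sqrt{\log n}$.
\end{thm}

Since $\|f\|_p\ge n^{-2/p}\|f\|_\infty$, it also follows that the exponent $2/\alpha$ in Corollary \ref{cor-upper} cannot be increased.

\begin{proof}
As $\|Q_K^\ell\|_\infty\ge1$, we may assume that $n$ is large. We will use repeated points; by continuity, they can be separated at the end.

\emph{The points.} Let $N=\lfloor n/3\rfloor$, let $n_j=\lceil N/j^2\rceil$ for $2\le j\le N$, and let $n_1=n-\sum_{j\ge2}n_j$, so that $n_1\ge N$. Define
\begin{align}
M_j=\sum_{k\ge j}n_k^2,\qquad\beta_j=\frac12\log\frac{M_j}{M_{j+1}}\quad(j<N),\qquad A=\sum_{j<N}\beta_j=\frac12\log M_1=\log n+O(1).
\end{align}
We have $\beta_1\le C$. For $2\le j\le N/2$ we have $M_{j+1}\ge jn_{2j}^2\ge jn_j^2/16$, so $\beta_j\le8/j$. For $j>N/2$ we have $n_j=1$, so $\beta_j\le1/(N-j)$. Hence
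\begin{align}
\label{eq-beta}
\sum_j\beta_j^2\le C .
\end{align}

Put $c_j=2M_{j+1}/\beta_j$ for $1\le j<N$, and $c_0=c_N=0$. The generator
\begin{align}
(Lu)_j=n_j^{-2}\big(c_j(u_j-u_{j+1})+c_{j-1}(u_j-u_{j-1})\big),\qquad1\le j\le N,
\end{align}
is reversible with respect to the weights $n_j^2/M_1$. The weight of the state $N$ is $e^{-2A}$.

For small $\delta>0$, choose $N$ locations in order on the line so that the affinity between locations $j$ and $j+1$ is $\delta c_j/(n_jn_{j+1})$. Affinities between non-adjacent locations are then $O(\delta^2)$, for fixed $n$. Place $n_j$ points at location $j$. On vectors that are constant at each location, $I-Q=\delta L+O(\delta^2)$. With $\ell=\lfloor t\delta^{-K}\rfloor$, it follows that $Q_K^\ell\to e^{-tL^K}$ on these vectors as $\delta\to0$. So it suffices to find $t>0$ with
\begin{align}
\label{eq-goal}
\big|(e^{-tL^K})_{N1}\big|\ge c\,e^{\alpha A}/\sqrt A .
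\end{align}

\emph{The resolvent.} For nonreal $w$, let $\GG(w)=((w-L)^{-1})_{N1}$. Let $u$ satisfy $u_N=1$ and $(Lu)_j=wu_j$ for $j\ge2$, and put $U_j=M_j^{-1}\sum_{k\ge j}n_k^2u_k$. The vector $(w-L)u$ is supported at $j=1$, and its sum against the weights $n_j^2$ is $wM_1U_1$. Therefore $\GG(w)=n_1^2/(wM_1U_1)$.

Summing the equations with index greater than $j$ gives $c_j(u_{j+1}-u_j)=wM_{j+1}U_{j+1}$. Thus
\begin{align}
u_j=u_{j+1}-\tfrac12w\beta_jU_{j+1},\qquad U_j=e^{-2\beta_j}U_{j+1}+(1-e^{-2\beta_j})u_j .
\end{align}
For bounded $w$, the matrix taking $(u_{j+1},U_{j+1})$ to $(u_j,U_j)$ is $e^{\beta_jT}+O(\beta_j^2)$, where
\begin{align}
T=\begin{pmatrix}0&-w/2\\2&-2\end{pmatrix}
\end{align}
has eigenvalues $-1\pm\sqrt{1-w}$. We take the square root with positive real part.

Let $r_*=2\cos\phi$ and $w_*=r_*e^{i\phi}$, so that $\sqrt{1-w_*}=\sin\phi-i\cos\phi$. On a small fixed disc $\mathcal D$ around $w_*$, the matrix $T$ is diagonalizable with bounded condition number. Multiplying the transfer matrices in an eigenbasis and using \eqref{eq-beta}, we get $|U_1|\le C|e^{-A(1-\sqrt{1-w})}|$. In other words,
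\begin{align}
\GG(w)=\frac{e^{A(1-\sqrt{1-w})}}{h_n(w)},\qquad w\in\mathcal D,
\end{align}
where the functions $h_n$ are analytic and uniformly bounded. By \eqref{eq-endpoint} with $E=\{N\}$, we have $|\GG(w_*)|\le Ce^{\alpha A}$, and so $|h_n(w_*)|\ge c$.

\emph{The saddle point.} Put $b=\cos\phi/(Kr_*^K)$ and $t=bA+t'$, with $0\le t'\le2\pi/r_*^K$. Write $w=re^{i(\phi+\tau)}$, $v=(r/r_*)^K$ and $B=A\cos\phi$. Then
\begin{align}
\log|e^{-bAw^K}|=\frac{Bv}K\sin K\tau\le Bv(\tau+K\tau^2),
\end{align}
which is \eqref{eq-multiplier} with $C_1=K$. Let $\Gamma$ consist of the curve $\tau=\epsilon(1-v)/(1+v)$ for $v\ge v_0$, together with the circular arc $v=v_0$ joining it to the negative real axis. Here $\epsilon$ and $v_0$ are small constants, as before. The path $\Gamma$ passes through $w_*$ at $v=1$, and $e^{-t'w^K}$ is bounded on it. The function $e^{-tw^K}$ decays rapidly between $\Gamma$ and its reflection in the real axis. So Cauchy's formula gives
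\begin{align}
\big|(e^{-tL^K})_{N1}\big|=\frac1\pi\left|\im\int_\Gamma e^{-tw^K}\GG(w)\,dw\right| .
\end{align}
The derivations of \eqref{eq-saddle} and \eqref{eq-inner} used only \eqref{eq-multiplier} and the resolvent bounds in sectors, which hold for every reversible generator. Hence they also bound the present integrand, and the part of $\Gamma$ outside $\mathcal D$ contributes $O(e^{(\alpha-c)A})$.

Inside $\mathcal D$, the integrand is $e^{A\Theta(w)}e^{-t'w^K}/h_n(w)$, where $\Theta(w)=1-\sqrt{1-w}-bw^K$. We have
\begin{align}
\re\Theta(w_*)=\alpha,\qquad w_*\Theta'(w_*)=\frac{w_*}{2\sqrt{1-w_*}}-Kbw_*^K=i\cos\phi-i\cos\phi=0 .
\end{align}
Along $\Gamma$, therefore, $\Theta=\Theta(w_*)-a(v-1)^2+O(|v-1|^3)$ for some constant $a$. By \eqref{eq-saddle} and $|h_n|\le C$, we have $e^{A\re\Theta}\le Ce^{\alpha A-cA(v-1)^2}$ there. Taking $A$-th roots and letting $n\to\infty$ shows that $\re a>0$.

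Substitute $v=1+z/\sqrt A$. The $h_n$ are equicontinuous at $w_*$ by Cauchy's estimates, and \eqref{eq-saddle} supplies a dominating function. We obtain, uniformly in $t'$,
\begin{align}
\int_\Gamma e^{-tw^K}\GG(w)\,dw=\frac{e^{A\Theta(w_*)}}{\sqrt A}\left(a'\,\frac{e^{-it'r_*^K}}{h_n(w_*)}+o(1)\right),
\qquad a'=\pm\sqrt{\frac\pi a}\;\frac{dw}{dv}\Big|_{v=1}\ne0 .
\end{align}
Choose $t'$ so that the leading term is purely imaginary. Since $|h_n(w_*)|\le C$, this proves \eqref{eq-goal}.
\end{proof}

\section{Overshoot and noise}
\label{sec-noise}

In Theorem \ref{thm-lower}, the input vector is unrelated to the points, and the number of iterations is very large. In this section we return to NL means itself, with the kernel built from the patches of a random input. Constants may now depend on all fixed parameters, including $m$ and $\sigma$, but not on $n$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

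\subsection{Example: Laplace noise}

An exponential tail produces the same constant drift as the example above.

\begin{thm}
\label{thm-laplace}
Let $y_1,\dots,y_n$ be independent with density $\frac12e^{-|t|}$. For every $\epsilon>0$ there is $\sigma_0=\sigma_0(K,\epsilon)>0$ with the following property. For every fixed $m\ge1$ and $0<\sigma<\sigma_0$ there is $C$ such that, with high probability,
\begin{align}
\|y\|_\infty\le2\log n\qquad\text{and}\qquad\max_{\ell\le C\log n}\|Q_K^\ell y\|_\infty\ge n^{\alpha-\epsilon}.
\end{align}
\end{thm}

The clean signal here is zero, so the mean squared error after $\ell$ iterations is $\mathrm{MSE}_\ell=n^{-1}\sum_j(Q_K^\ell y)_j^2$. Note that $2\alpha-1>0$ exactly when $K\ge4$.

\begin{cor}
\label{cor-mse}
For Laplace noise and any fixed $m$ and $\sigma$, with high probability
\begin{align}
\sup_\ell\mathrm{MSE}_\ell\le C\,n^{\max\{2\alpha-1,\,0\}}(\log n)^{2+m/2}.
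\end{align}
If $\sigma<\sigma_0(K,\epsilon)$, then with high probability $\sup_\ell\mathrm{MSE}_\ell\ge n^{2\alpha-1-2\epsilon}$.
\end{cor}

\begin{proof}
The lower bound is immediate from Theorem \ref{thm-laplace}. For the upper bound, when $\|y\|_\infty\le2\log n$ the patches lie in $C(\log n)^m$ disjoint cubes of diameter $\sigma$. A patch in a cube containing $k$ patches has $d_j\ge k/e$, so $\sum_j1/d_j\le C(\log n)^m$. By the Cauchy--Schwarz inequality and \eqref{eq-nu},
\begin{align}
\mathrm{MSE}_\ell\le\frac1n\Big(\sum_j\nu_j^{-1}\Big)^{1/2}\|Q_K^\ell y\|_4^2\le C(\log n)^{m/2}\|Q_K^\ell y\|_4^2 .
\end{align}
If $K\le3$, then $2/\alpha\ge4$, and Corollary \ref{cor-upper} gives $\|Q_K^\ell y\|_4\le C\|y\|_\infty$. If $K\ge4$, interpolating between its two bounds gives $\|Q_K^\ell y\|_4\le Cn^{\alpha-1/2}\|y\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-laplace}]
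The bound on $\|y\|_\infty$ is a union bound. We will show that $(z-Q)^{-1}y$ is large for a suitable complex $z$, by pairing it with an approximate eigenfunction.

We may assume $\epsilon<\alpha$. Choose $\theta\in(\phi,2\phi)$ such that $\gamma=1-\sin\theta$ exceeds $\alpha-\epsilon/8$, and put
\begin{align}
\kappa=\sin\theta-i\cos\theta,\qquad\zeta=e^{-\sigma^2(1-\kappa^2)/8},\qquad z=\zeta^2 .
\end{align}
Since $1-\kappa^2=2\cos\theta\,e^{i\theta}$, the arguments of $1-\zeta$ and $1-z$ tend to $\theta$ as $\sigma\to0$. So for small $\sigma$,
\begin{align}
\label{eq-z}
|z|<1,\qquad\zeta\notin W_\phi,\qquad|F(\zeta)|>1,\qquad|\im z|\asymp\sigma^2 .
\end{align}

\emph{The approximate eigenfunction.} Let $\rho$ be the density of a patch, and define
\begin{align}
D(x)=\int G(x,x')\rho(x')\,dx',\qquad\QQ f(x)=\frac1{D(x)}\int G(x,x')f(x')\rho(x')\,dx'.
\end{align}
Write $t$ for the first coordinate of $x$. Let $Z\sim N(0,\sigma^2/2)$ and $D_1(t)=\E e^{-|t+Z|}$. For functions of $t$ alone, $\QQ f(t)=\E[f(t+Z)e^{-|t+Z|}]/D_1(t)$. The first marginal of the probability measure proportional to $D\rho\,dx$ is the probability measure $\mu$ proportional to $D_1(t)e^{-|t|}dt$.

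Let $V(t)=e^{|t|}\sinh\kappa t$, so that $|V(t)|\le e^{(2-\gamma)|t|}$. Since $\E\sinh\kappa(t+Z)=e^{\sigma^2\kappa^2/4}\sinh\kappa t$,
\begin{align}
Y:=(z-\QQ)V=zV(t)\Big(1-\frac{e^{\sigma^2/4-|t|}}{D_1(t)}\Big).
\end{align}
For $\sigma\le1$ we have, with absolute constants, $D_1(t)\asymp e^{-|t|}$ and
\begin{align}
0\le e^{\sigma^2/4-|t|}-D_1(t)=2\,\E\sinh\big((Z-|t|)_+\big)\le C\sigma e^{-t^2/\sigma^2}.
\end{align}
Hence $|Y(t)|\le C\sigma|t|e^{3|t|-t^2/\sigma^2}$, and $\|Y\|_{L^2(\mu)}=O(\sigma^{5/2})$ as $\sigma\to0$. On the other hand, $\|t\|_{L^2(\mu)}$ stays bounded, and dominated convergence gives
\begin{align}
\int tV\,d\mu\ \longrightarrow\ \int te^{-|t|}\sinh\kappa t\,dt=\frac{4\kappa}{(1-\kappa^2)^2}\ne0 .
\end{align}
We choose $\sigma_0$ so that for $\sigma<\sigma_0$ we have both \eqref{eq-z} and
\begin{align}
\label{eq-gap}
\Big|\int tV\,d\mu\Big|>\frac{\|t\|_{L^2(\mu)}\|Y\|_{L^2(\mu)}}{|\im z|}.
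\end{align}

From now on $\sigma$ is fixed. Put $\xi=(1-\epsilon/2)\log n$, $V_n=V\mathbf 1_{|t|\le\xi}$ and $T=(z-\QQ)(V_n-V)$. We identify a function with its vector of values at the patches, and write $\langle f,g\rangle=\sum_j\nu_jf_jg_j$. For $u=(z-Q)^{-1}y$, reversibility gives
\begin{align}
\label{eq-pairing}
\langle y,V_n\rangle-\langle u,Y\rangle=\langle u,(\QQ-Q)V_n\rangle+\langle u,T\rangle .
\end{align}

\emph{Sampling errors.} Let $\Psi(x)=e^{(2-\gamma)\min\{|t|,\xi\}}$, so that $|V_n|\le\Psi$. The functions $\log\rho$ and $\log\Psi$ are Lipschitz, uniformly in $n$. Consequently $D\asymp\rho$, $G(x,x')\Psi(x')\le C\Psi(x)$, and $\QQ(\Psi^a)\le C\Psi^a$ for $a=1,2$. Define
\begin{align}
\Delta_j=\frac{d_j}n\big((\QQ-Q)V_n\big)_j=\frac1n\sum_kG(x_j,x_k)\big(\QQ V_n(x_j)-V_n(x_k)\big).
\end{align}
Condition on $x_j$. At most $2m-1$ patches overlap $x_j$, and their terms are bounded by $C\Psi(x_j)$. The other terms have mean zero and second moment at most $C\Psi(x_j)^2\rho(x_j)$, and two of them are independent unless their patches overlap. The same reasoning applies to $d_j$. Therefore
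\begin{align}
\label{eq-variance}
\E\left[\Big|\frac{d_j}n-D(x_j)\Big|^2+\frac{|\Delta_j|^2}{\Psi(x_j)^2}\ \Big|\ x_j\right]\le C\Big(\frac{\rho(x_j)}n+\frac1{n^2}\Big).
\end{align}

\emph{The left side of \eqref{eq-pairing}.} Let $f$ be any of $1$, $t^2$, $|Y|^2$ and $tV_n$. By \eqref{eq-variance}, replacing $d_j/n$ by $D(x_j)$ in $n^{-1}\sum_j(d_j/n)f(x_j)$ causes an expected absolute error of at most $C\int|f|\rho\,(\sqrt{\rho/n}+1/n)\,dx$. This tends to zero; for $f=tV_n$ it is at most $C\xi(e^\xi/n)^{1/2}$.

Now apply the law of large numbers for $m$-dependent sequences, noting that $tV$ is integrable against $D\rho$. We find that $n^{-2}\sum_jd_j$ converges in probability to a positive constant. Likewise $\langle y,V_n\rangle$, $\|y\|_2$ and $\|Y\|_2$ converge in probability to the three corresponding quantities in \eqref{eq-gap}. Since $\|u\|_2\le\|y\|_2/|\im z|$, the left side of \eqref{eq-pairing} has modulus at least $c$ with high probability.

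\emph{The first term on the right.} With high probability, $d_j\ge n\rho(x_j)/\log^2n$ for all $j$. This is trivial when $n\rho(x_j)\le\log^2n$. Otherwise, given $x_j$, the degree $d_j$ dominates a sum of $\lfloor n/m\rfloor-1$ independent variables in $[0,1]$, each of mean $D(x_j)$. Chernoff's inequality then bounds the failure probability by $e^{-c\log^2n}$.

Let $q=2/(2-\alpha)\in(1,2)$ be the exponent conjugate to $2/\alpha$. With high probability, therefore,
\begin{align}
\|(\QQ-Q)V_n\|_q^q\le\frac{C\log^2n}n\sum_j\rho(x_j)^{1-q}|\Delta_j|^q .
\end{align}
By \eqref{eq-variance} and the identity $q(2-\gamma)-2=q(\alpha-\gamma)$,
\begin{align}
\E\big[\rho(x_j)^{1-q}|\Delta_j|^q\big]\le C\sum_{a\in\{1/2,1\}}n^{-aq}\int\Psi^q\rho^{2-aq}dx
\le C\sum_{a\in\{1/2,1\}}\Big(e^{(\alpha-\gamma)\xi}(e^\xi/n)^a\Big)^q\le Cn^{-q\epsilon/8}.
\end{align}
By Markov's inequality, $\|(\QQ-Q)V_n\|_q\le n^{-\epsilon/9}$ with high probability. Since $\zeta\notin W_\phi$, Propositions \ref{prop-factor} and \ref{prop-range} give $\|u\|_{2/\alpha}\le C\|y\|_\infty$. So $\langle u,(\QQ-Q)V_n\rangle\to0$ in probability.

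\emph{The second term on the right.} The operator $\QQ$ is a contraction on $L^1(D\rho\,dx)$, so $\int|T|\rho^2dx\le C\int|V-V_n|\rho^2dx\le Ce^{-\gamma\xi}$. Also $|T|\le C\Psi$, because $T=(z-\QQ)V_n-Y$. By \eqref{eq-variance},
\begin{align}
\E\Big[\frac{d_j}n|T(x_j)|\Big]\le C\int|T|\rho\Big(\rho+\frac1n\Big)dx\le Ce^{-\gamma\xi}+\frac Cne^{(1-\gamma)\xi}\le Ce^{-\gamma\xi}.
\end{align}
Hence $\|T\|_1\le e^{-\gamma\xi}\log n$ with high probability. The two preceding steps and \eqref{eq-pairing} force $|\langle u,T\rangle|\ge c$, and so with high probability
\begin{align}
\label{eq-ularge}
\|u\|_\infty\ge\frac{c\,e^{\gamma\xi}}{\log n}\ge n^{\alpha-3\epsilon/4}.
\end{align}

\emph{From the resolvent to the iterates.} We can write $F(\zeta)-Q_K=(I-Q)^K-(1-z)^K=(z-Q)P(Q)$, where $P$ is a fixed polynomial. Since $|F(\zeta)|>1$,
\begin{align}
u=P(Q)\sum_{\ell\ge0}F(\zeta)^{-\ell-1}Q_K^\ell y .
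\end{align}
By \eqref{eq-trivial}, the terms with $\ell>C\log n$ contribute $o(1)$ if $C$ is large. As $\|P(Q)\|_\infty$ is bounded, the theorem follows from \eqref{eq-ularge}.
\end{proof}

\subsection{Example: Gaussian noise}

With Gaussian noise, the drift increases with the distance from the bulk of the patches, and the walk returns to the bulk in $O(\log\log n)$ steps. A standard Lyapunov function argument turns this into a stability bound.

\begin{thm}
\label{thm-gauss}
Let $y_j=s_j+\varepsilon_j$, where $s$ is deterministic with $\|s\|_\infty\le M$, and the $\varepsilon_j$ are independent standard Gaussians. For fixed $K$, $m$, $\sigma$ and $M$ there is $C$ such that, with high probability,
\begin{align}
\sup_{\ell\ge0}\|Q_K^\ell\|_\infty\le(\log n)^C .
\end{align}
\end{thm}

\begin{proof}
Choose $1/(2+\sigma^2)<a<a'<1/2$, and put $\Phi_j=e^{a|x_j|^2}$. By Markov's inequality, with high probability
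\begin{align}
\label{eq-moment}
\sum_ke^{a'|x_k|^2}\le n\log n .
\end{align}
On this event $\Phi_j\le n^{1-c}$ for all $j$. If $x_k$ does not overlap $x_j$, a Gaussian integral shows that $\E[G_{jk}\mid x_j]$ is a constant times $\exp\{-|x_j-\E x_k|^2/(2+\sigma^2)\}$, which is at least $c/\Phi_j$. Apply Chernoff's inequality to $\lfloor n/m\rfloor-1$ disjoint patches, conditionally on any value of $x_j$ with $\Phi_j\le n^{1-c}$. This shows that, with high probability, $d_j\ge cn/\Phi_j$ for all $j$.

There is $b\in(0,a)$ such that $G_{jk}\,e^{-(a'-a)|x_k|^2}\le e^{-b|x_j|^2}$. With $\eta=1-b/a$, the degree bound and \eqref{eq-moment} give $Q\Phi\le(C\log n)\,\Phi^\eta$ entrywise. By Jensen's inequality and induction,
\begin{align}
Q^r\Phi\le(C\log n)^{1/(1-\eta)}\,\Phi^{\eta^r},\qquad r\ge1 .
\end{align}
So $\|Q^r\Phi\|_\infty\le(\log n)^C$ for some $r=O(\log\log n)$.

By \eqref{eq-nu}, $Q_{jk}/\nu_k\le C\Phi_j\Phi_k$. The Cauchy--Schwarz inequality then gives
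\begin{align}
|(Qf)_j|\le C\sqrt{\Phi_j(Q\Phi)_j}\,\|f\|_2\le(C\log n)\,\Phi_j\|f\|_2 .
\end{align}
Hence $\|Q^{r+1}f\|_\infty\le(\log n)^C\|f\|_2$.

On $[0,1]$ we have $0\le1-(1-\lambda)^K\le\min\{1,K\lambda\}$. For $\ell>r$, we can therefore write $Q_K^\ell=Q^{r+1}P_\ell(Q)$, where $P_\ell$ is a polynomial with $\|P_\ell(Q)\|_2\le K^{r+1}\le(\log n)^C$. This proves the bound for $\ell>r$. For $\ell\le r$ it follows from \eqref{eq-trivial}.
\end{proof}

\section{Conclusion}
\label{sec-conclusion}

Iterating a truncated LP kernel can amplify a bounded vector by a factor of order $n^{1-\sin(\pi/2K)}/\sqrt{\log n}$, and by no more. The eigenvalues, which all lie in $[0,1]$, give no sign of this. The amplification is concentrated on rare patches. It is nearly attained on Laplace noise at small bandwidths, where it also spoils the mean squared error once $K\ge4$, and it is at most polylogarithmic under Gaussian noise. When a maximum-norm guarantee is needed, the two operations can be performed in the opposite order: the kernel $I-(I-Q^\ell)^K$ is also flat to order $K$ at the top of the spectrum, and its norm is at most $2^K-1$ for all $\ell$.

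Our upper bound uses only that $G$ has unit diagonal and is a sum of matrices $gg^T$ with $g\ge0$. It therefore also covers mixtures of Gaussian kernels. We have not determined whether it holds for every positive semidefinite affinity with nonnegative entries, or whether the powers of $Q_K$ are uniformly bounded from $L^{2/\alpha}(\nu)$ to itself.

\begin{thebibliography}{99}

\bibitem{abdullaev}
L. Abdullaev and T. M. Nguyen. Transformer meets twicing: harnessing unattended residual information. arXiv:2503.00687, 2025.

\bibitem{buades}
A. Buades, B. Coll, and J.-M. Morel. A review of image denoising algorithms, with a new one. \emph{Multiscale Model. Simul.}, 4:490--530, 2005.

\bibitem{buhlmann}
P. B\"uhlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. \emph{J. Amer. Statist. Assoc.}, 98:324--339, 2003.

\bibitem{carbonaro}
A. Carbonaro and O. Dragi\v cevi\'c. Functional calculus for generators of symmetric contraction semigroups. \emph{Duke Math. J.}, 166:937--974, 2017. arXiv:1308.1338.

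\bibitem{cornillon}
P.-A. Cornillon, N. Hengartner, and E. Matzner-L{\o}ber. Recursive bias estimation and $L_2$ boosting. arXiv:0801.4629, 2008.

\bibitem{diaconis}
P. Diaconis and L. Saloff-Coste. Convolution powers of complex functions on $\mathbb Z$. \emph{Math. Nachr.}, 287:1106--1130, 2014. arXiv:1205.6490.

\bibitem{garcia}
J. Garc\'ia-Cuerva, G. Mauceri, S. Meda, P. Sj\"ogren, and J. L. Torrea. Functional calculus for the Ornstein--Uhlenbeck operator. \emph{J. Funct. Anal.}, 183:413--450, 2001.

\bibitem{gregorio}
F. Gregorio and D. Mugnolo. Bi-Laplacians on graphs and networks. \emph{J. Evol. Equ.}, 20:191--232, 2020. arXiv:1712.07370.

\bibitem{leeb}
W. Leeb. Properties of Laplacian pyramids for extension and denoising. arXiv:1909.07974, 2019.

\bibitem{liskevich}
V. A. Liskevich and M. A. Perelmuter. Analyticity of submarkovian semigroups. \emph{Proc. Amer. Math. Soc.}, 123:1097--1104, 1995.

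\bibitem{rabin}
N. Rabin and R. R. Coifman. Heterogeneous datasets representation and learning using diffusion maps and Laplacian pyramids. In \emph{Proc. SIAM International Conference on Data Mining}, pages 189--199, 2012.

\bibitem{singer}
A. Singer, Y. Shkolnisky, and B. Nadler. Diffusion interpretation of nonlocal neighborhood filters for signal denoising. \emph{SIAM J. Imaging Sci.}, 2:118--139, 2009.

\bibitem{thomee}
V. Thom\'ee. Stability of difference schemes in the maximum-norm. \emph{J. Differential Equations}, 1:273--292, 1965.

\bibitem{tukey}
J. W. Tukey. \emph{Exploratory Data Analysis}. Addison-Wesley, 1977.

\end{thebibliography}

\end{document}
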